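# On the Global Optimality and Metastability of Policy Search with a Learned Exploration Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for continuous control usually learn the scale of a unimodal policy along with its location. On a non-concave problem they are expected to settle at a local maximum. Heavy-tailed policies have been proposed as a remedy, under the hypothesis that they make the gradient noise $\alpha$-stable. We analyze the iteration without that hypothesis and find a different mechanism: at a local maximum the learned scale shrinks, and this amplifies the gradient noise until the iterate escapes.

We prove that plain REINFORCE with a constant step size $\eta$ thereby reaches the *global* optimum of a generic smooth objective on a torus, from any initialization that beats the uniform one. This holds for Gaussian ($\alpha=2$) and Student ($0<\alpha<2$) exploration drawn once per episode, with no injected noise, regularizer or scale schedule. We obtain the limit law of the optimality gap of the last iterate. One reduction of the step size then gives $\varepsilon$-global optimality in $\tilde O(\varepsilon^{-1-2/\alpha})$ episodes as $\varepsilon\to0$.

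We also show that the exit time from a peak is asymptotically deterministic, equal to an explicit constant times $\eta^{-1-\alpha/2}\log^{-\alpha/2}(1/\eta)$. The same order holds for exploration at every time step in smooth continuous MDPs. With a fixed scale, exit takes exponential time for every tail index.

## 1 Introduction

In reinforcement learning (RL), policy search improves a parameterized random policy by stochastic gradient ascent on its value (Williams, 1992). For finite Markov Decision Processes (MDPs) it can reach a global optimum, because softmax policies keep exploring the optimal actions (Mei et al., 2020; Agarwal et al., 2021). In continuous spaces one typically uses a unimodal policy. The objective then has spurious local maxima, which can trap exact gradient ascent (Tessler et al., 2019).

Bedi et al. (2024) asked whether heavy-tailed policies can restore persistent exploration in this setting. They proved convergence to stationarity and derived polynomial exit times from local maxima. For the latter, they modeled the gradient noise as an $\alpha$-stable Lévy process. Global optimality was left open.

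The Lévy model also cannot describe the algorithm literally. Their moment assumption gives the gradient estimate finite variance, and for a Cauchy policy of fixed scale the estimate is bounded. This leaves the following question.

*Does the actual policy gradient iteration escape spurious maxima and find a global one, and what does the tail index change?*

The answer depends on the learned scale $\sigma$, which analyses usually fix or bound from below. The location parameter moves like a Langevin diffusion at temperature $\eta/\sigma^2$. After $k$ steps near an attracting peak, $\sigma^{-\alpha}$ is proportional to $\eta k$. The algorithm therefore heats itself, at a speed set by the tail index. Our results are as follows.

- **Global optimality.** There is an explicit, problem-independent window of iteration counts in which the last iterate of constant step-size REINFORCE is asymptotically globally optimal. Its rescaled optimality gap has a Gamma limit (Theorem 1).
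- **Sample complexity.** With two constant step sizes that depend only on $K$ and $\alpha$, the global optimality gap after $2K$ episodes is at most $K^{-\alpha/(2+\alpha)}\log^2K$, with probability tending to one (Corollary 1).
- **Exit times.** We find the exit time from a peak, including its leading constant. It is polynomial in $1/\eta$, and shorter for heavier tails and for sharper peaks (Theorem 2).
- **Per-step exploration.** The same order holds for the algorithm of Bedi et al. in smooth MDPs with linear features. Freezing the scale makes the exit time exponential (Theorem 3).

## 2 Additional Context and Related Work

Existing global guarantees for continuous actions rely on additional structure. Examples are closure under policy improvement (Bhandari and Russo, 2019), a small compatible approximation error (Fatkhullin et al., 2023), and entropy regularization over rich policy classes (Chen et al., 2026; Zhu et al., 2026). Another line of work transforms the objective before smoothing it (Xu, 2024; Yi et al., 2026). We keep the objective and the unimodal policy, and allow arbitrarily many spurious maxima.

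Simulated annealing optimizes globally under a prescribed cooling schedule (Holley et al., 1989; Gelfand and Mitter, 1991). The closest precedent is Maryak and Chin (2001). They showed that the estimation error of a zeroth-order method can serve as annealing noise when the step and perturbation sizes follow suitable deterministic schedules. Here the temperature is controlled by the iterate. It starts near zero and may fall as well as rise, and our main task is to prove that this feedback cannot stall.

For constant step-size SGD with light-tailed noise, transitions between minima take time exponential in $1/\eta$ (Azizian et al., 2025). Polynomial times are known for heavy-tailed noise (Wang and Rhee, 2025).

The growth of the REINFORCE variance as $\sigma\to0$ is known (Zhao et al., 2011). Han and Yang (2026) quantify it and link it to policy collapse. We show that the same effect first carries the iterate to the global optimum. Our proofs also use the extension equation of Caffarelli and Silvestre (2007) and a saddle-escape argument in the style of Pemantle (1990).

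*Notation.* We write $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $\ell=\log(1/\eta)$. Positive constants $c,C$ do not depend on $\eta$ and may change between lines. "Whp" means with probability tending to one as $\eta\to0$.

## 3 Markov Decision Problems

Consider an MDP with arbitrary state and action spaces, and a family of controllers indexed by $w\in\mathbb T^d$. Parameters confined to a box take this form after a sine reparameterization. One episode with controller $w$ gives a random return $R$ with mean $V(w)$. Let $V^*$ and $\bar V$ be the maximum and the average of $V$.

The policy with parameter $\theta=(x,y)\in\mathbb T^d\times\mathbb R$ draws $w=x+\sigma Z$ at the start of each episode, where $\sigma=e^y$ (Sehnke et al., 2010). Its value is
$$J(\theta)=\mathbb E\,V(x+\sigma Z),\qquad \sup J=V^*.$$
For a one-step problem, $w$ is simply the action. Exploration at every time step is treated in Section 5.2. We consider two choices for the density $f$ of $Z\in\mathbb R^d$.

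**Example 1 (Gaussian policy).** $Z$ is standard normal, and we set $\alpha=2$.

**Example 2 (Heavy-tailed policy).** $f(z)=c_\alpha(1+|z|^2)^{-(d+\alpha)/2}$ with tail index $0<\alpha<2$. The case $\alpha=1$ is the Cauchy policy.

## 4 Policy Gradient Methods

Put $\psi=-\nabla\log f$ and $\chi(z)=z\cdot\psi(z)-d$. Define $I>0$ by $\mathbb E[\psi\psi^\top]=I\,\mathrm{Id}$.

**Algorithm 1 (REINFORCE with a learned scale).** For $k=0,1,\dots$, draw $Z_k\sim f$, run the controller $x_k+\sigma_kZ_k$, observe its return $R_k$, and set
$$x_{k+1}=x_k+\eta R_k\,\psi(Z_k)/\sigma_k,\qquad y_{k+1}=y_k+\eta R_k\,\chi(Z_k).$$

The increment has conditional mean $\eta\nabla J(\theta_k)$.

**Assumption 1.** $V$ is smooth, $|R|\le U_R$, and $\mathbb E[R^2\mid w]=m(V(w))$ for a smooth positive function $m$.

The last condition covers success/failure returns and deterministic returns with $V>0$, as well as noise of constant variance. Any bounded return satisfies it after unbiased random rounding to $\pm U_R$.

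The motion of the scale is governed by the *sharpness*
$$\kappa(x)=\begin{cases}-\Delta V(x),&\alpha=2,\\[2pt] \dfrac{\alpha c_\alpha}{2}\displaystyle\int_{\mathbb R^d}\frac{2V(x)-V(x+\xi)-V(x-\xi)}{|\xi|^{d+\alpha}}\,d\xi,&\alpha<2.\end{cases}$$
This is a positive multiple of $(-\Delta)^{\alpha/2}V$. It is positive at a nondegenerate global maximum. For $\alpha<2$ it can be negative at other local maxima.

**Lemma 1.** *Let $V$ be smooth, and put $\kappa_\sigma(x)=-\sigma^{-\alpha}\partial_yJ(x,y)$.*

1. *$J$ has bounded derivatives of every order, and $J\to\bar V$ uniformly as $\sigma\to\infty$.*
2. *$|J-V|+|\nabla_xJ-\nabla V|\le C\sigma^\alpha$ and $|\kappa_\sigma|\le C$. Moreover, $\kappa_\sigma\to\kappa$ uniformly as $\sigma\to0$.*
3. *No critical point of $J$ has a negative definite Hessian.*

See Appendix A.1 for the proof.

**Assumption 2.** The critical points of $V$ and of $J$ are nondegenerate. At critical points of $V$ we have $\kappa\ne0$, and those with the same value of $V$ have the same value of $\kappa$.

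This assumption is generic. For any smooth $V$, it holds after adding almost any linear combination of the functions $\cos x_i$ and $\sin x_i$ (Appendix A.2).

## 5 Convergence Analysis

We use *time* to mean $\eta$ times the number of steps. Define
$$\beta_k=\sigma_k^2/\eta,\qquad v_k=\sigma_k^{-\alpha},\qquad t_*=(\eta\ell)^{-\alpha/2},\qquad\text{so that}\quad v_k=t_*(\ell/\beta_k)^{\alpha/2}.\tag{1}$$
Also define
$$D=\tfrac12I\,m(V),\qquad G(h)=\int_0^h\frac{2\,d\xi}{I\,m(\xi)},\qquad W=G(V).$$
For small $\sigma$, the location is approximately a diffusion with generator
$$\mathcal A_\beta=\nabla V\cdot\nabla+(D/\beta)\Delta=(D/\beta)\,e^{-\beta W}\operatorname{div}\big(e^{\beta W}\nabla\,\cdot\,\big).$$
Its reversible law is $\nu_\beta\propto e^{\beta W}/D$, so $\beta$ is an inverse temperature.

### 5.1 Attenuation of the Global Optimality Gap

Assumptions 1–2 are in force in this subsection. Set
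$$\delta=\frac{\min(\alpha,1)}8,\qquad c_0=\frac{\delta}{4(\max W-\min W)},\qquad H=\min\{k:\beta_k\le c_0\ell\}.$$

A temperature that depends on the iterate could, in principle, drive it from a high peak to a low one and then cool it there. The first lemma rules this out.

**Lemma 2 (No descent).** *Let $\bar V<h_-<h_+$, and suppose $[h_-,h_+]$ contains no critical value of $V$ or $J$. Fix $A>0$. Uniformly over $J(\theta_0)\ge h_+$, the time spent in $\{J<h_-\}$ before step $H$ and before time $At_*$ is whp $o(t_*)$.*

**Lemma 3 (Self-heating).** *For each $h>\bar V$ there is $C$ such that $\eta H\le Ct_*$ whp, uniformly over $J(\theta_0)\ge h$.*

After step $H$, the location forgets its past long before the temperature changes.

**Lemma 4 (Mixing).** *Let $n=\lceil\eta^{-1-\delta}\rceil$. Suppose $|F|\le1$ and the derivatives of $F$ up to order six are bounded by $\ell^C$. Then $\mathbb EF(x_n)=\nu_{\beta_0}(F)+o(1)$, uniformly over $x_0$ and $2\le\beta_0\le2c_0\ell$.*

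These lemmas are proved in Appendices B–D. Let $\kappa^*>0$ and $D^*$ be the values of $\kappa$ and $D$ at the global maximizers.

**Theorem 1 (Global optimality).** *Fix any $\theta_0$ with $J(\theta_0)>\bar V$. Let $\eta\to0$, and choose $K=K(\eta)$ so that*
$$\tau:=\eta(\eta K)^{2/\alpha}\to0,\qquad \tau\log(1/\eta)\to\infty.\tag{2}$$
*Then $J(\theta_K)\to V^*$ in probability. More precisely,*
$$\frac{V^*-J(\theta_K)}{\tau}\ \Longrightarrow\ D^*(\alpha\kappa^*)^{2/\alpha}\,\Gamma_{d/2},$$
*where $\Gamma_{d/2}$ has the Gamma law with shape $d/2$ and scale one.*

See Appendix E for the proof. Condition (2) is the window
$$\eta^{-1-\alpha/2}\ell^{-\alpha/2}\ll K\ll\eta^{-1-\alpha/2}.$$
Theorem 2 will show that its lower end is sharp. Inside the window the gap has exact order $\tau$, so continued training makes the policy worse. Reducing the step size once removes this loss.

**Corollary 1 (Sample complexity).** *Let $J(\theta_0)>\bar V$. Run $K$ steps with step size $\eta=K^{-2/(2+\alpha)}/\log\log K$, then $K$ steps with step size $\eta'=(\log K)^2/K$. As $K\to\infty$,*
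$$\mathbb P\Big(V^*-J(\theta_{2K})\le K^{-\alpha/(2+\alpha)}\log^2K\Big)\to1.$$

The exponent does not depend on the dimension or the barrier heights. The statement is asymptotic for a fixed problem, and the budget at which it takes effect depends on the landscape. Such dependence is unavoidable, since the best peak can be arbitrarily narrow.

### 5.2 Metastability and Escape from Sharp Peaks

**Definition 1 (Exit time).** Let $\bar x$ be a local maximizer of $V$ with $\kappa(\bar x)>0$. Let $\mathcal G\ni\bar x$ be a connected component of $\{V>h\}$ whose closure is compact and contains no other critical point. The exit time is $N=\min\{k:x_k\notin\mathcal G\}$.

**Theorem 2 (Exit time).** *Suppose Assumption 1 holds, and put $B=G(V(\bar x))-G(h)$. Fix $x_0\in\mathcal G$ and a sufficiently small $\sigma_0>0$. As $\eta\to0$,*
$$\eta^{1+\alpha/2}\,\ell^{\alpha/2}\,N\ \longrightarrow\ \frac{(2B/\alpha)^{\alpha/2}}{\alpha\,\kappa(\bar x)}\qquad\text{in probability.}$$

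See Appendix F for the proof. The exit time is inversely proportional to the sharpness and only polynomial in the barrier $B$. It also concentrates, whereas Brownian and Lévy models give asymptotically exponential laws.

We now turn to the setting of Bedi et al. (2024). Here $x\in\mathbb R^d$, and the action is $a_t=\phi(s_t)^\top x+\sigma Z_t$ with independent scalar $Z_t$ from Example 1 or 2. With discount $\gamma$ and an independent horizon satisfying $\mathbb P(T\ge t)=\gamma^{t/2}$, their update is
$$\theta_{k+1}=\theta_k+\eta\sum_{t=0}^{T}\gamma^{t/2}r(s_t,a_t)\sum_{j=0}^t\nabla\log\pi_{\theta_k}(a_j\mid s_j).\tag{3}$$
Let $J$ be the discounted value from $s_0$, and $V(x)$ the value when $\sigma=0$.

**Theorem 3 (Per-step exploration).** *Let $\phi$ and $r$ be bounded. Suppose $r(s,a)$ and the transition law $P(\cdot\mid s,a)$ are smooth in $a$, with each derivative bounded uniformly in $(s,a)$, in total variation for $P$. Then $\kappa=-\lim_{\sigma\to0}\sigma^{-\alpha}\partial_yJ$ exists.*

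*Take $\mathcal G$ as in Definition 1, and suppose $\phi(s_0)\ne0$ and $V>0$ on $\overline{\mathcal G}$. For $x_0\in\mathcal G$ and sufficiently small fixed $\sigma_0$, iteration (3) satisfies*
$$c\le\eta^{1+\alpha/2}\,\ell^{\alpha/2}\,N\le C\qquad\text{whp.}$$
*If the scale is instead frozen at $\sigma_0$, then $N\ge e^{c/\eta}$ whp, both here and in the setting of Theorem 2.*

The proof is in Appendix G.

| Policy | Exit time, in episodes | Episodes to $\varepsilon$-global optimality (Corollary 1) |
|---|---|---|
| Any $\alpha$, frozen scale | at least $e^{c/\eta}$ | not applicable |
| Gaussian, learned scale | $\Theta(\eta^{-2}\ell^{-1})$ | $\tilde O(\varepsilon^{-2})$ |
| Cauchy, learned scale | $\Theta(\eta^{-3/2}\ell^{-1/2})$ | $\tilde O(\varepsilon^{-3})$ |
| Index $\alpha$, learned scale | $\Theta(\eta^{-1-\alpha/2}\ell^{-\alpha/2})$ | $\tilde O(\varepsilon^{-1-2/\alpha})$ |

*Table 1. At a given step size, heavier tails escape sooner. When the step size is matched to the budget, our accuracy bound is best for the Gaussian.*

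## 6 Conclusion

Learning the scale turns REINFORCE into an annealing method that raises its own temperature. This confirms two predictions of Bedi et al., faster escape under heavier tails and longer residence at wider peaks, through a mechanism that needs no heavy-tailed gradient noise. It also yields global optimality.

The global result is proved for exploration drawn once per episode. With per-step exploration the limiting diffusion need not be reversible, and we have determined only its exit times. Which peak it selects remains open.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398, 2025.
- A. S. Bedi, A. Parayil, J. Zhang, M. Wang, A. Koppel. On the sample complexity and metastability of heavy-tailed policy search in continuous control. *JMLR*, 2024. arXiv:2106.08414.
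- J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786, 2019.
- L. Caffarelli, L. Silvestre. An extension problem related to the fractional Laplacian. *Comm. PDE*, 2007.
- Z. Chen, D. Šiška, L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.
- I. Fatkhullin, A. Barakat, A. Kireeva, N. He. Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.
- S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.*, 1991.
- H. Han, H. Yang. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. arXiv:2602.01460, 2026.
- R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.
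- J. Maryak, D. Chin. Global random optimization by simultaneous perturbation stochastic approximation. *Winter Simulation Conference*, 2001.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- F. Sehnke et al. Parameter-exploring policy gradients. *Neural Networks*, 2010.
- C. Tessler, G. Tennenholtz, S. Mannor. Distributional policy optimization. arXiv:1905.09855, 2019.
- X. Wang, C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape. arXiv:2510.20905, 2025.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- C. Xu. Global optimization with a power-transformed objective and Gaussian smoothing. arXiv:2412.05204, 2024.
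- Z. Yi, C. Pan, G. Shi, G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.
- T. Zhao, H. Hachiya, G. Niu, M. Sugiyama. Analysis and improvement of policy gradient estimation. *NeurIPS*, 2011.
- Z. Zhu, R. Gao, S. Li. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078, 2026.

# Appendix

## A Technical Details of Policy Search

### A.1 Proof of Lemma 1

Let derivatives in $x$ fall on $V$, and derivatives in $y$ on the density. The latter produce factors that are polynomial in $Z$ in Example 1 and bounded in Example 2. Hence all derivatives of $J$ are bounded. The limit as $\sigma\to\infty$ follows from the Fourier series of $V$ and the Riemann–Lebesgue lemma.

In Example 1, the heat equation $\partial_yJ=\sigma^2\Delta_xJ$ gives part 2. It also gives $\Delta_xJ=0$ at a critical point, which proves part 3.

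In Example 2, put $S=2V(x)-V(x+\xi)-V(x-\xi)$. Then
$$V-J=\frac{c_\alpha\sigma^\alpha}2\int\frac{S\,d\xi}{(\sigma^2+|\xi|^2)^{(d+\alpha)/2}},$$
$$\kappa_\sigma=\frac{c_\alpha}2\int\frac{S}{(\sigma^2+|\xi|^2)^{(d+\alpha)/2}}\Big(\alpha-\frac{(d+\alpha)\sigma^2}{\sigma^2+|\xi|^2}\Big)d\xi .$$
Since $|S|+|\nabla_xS|\le C\min(1,|\xi|^2)$, part 2 follows by dominated convergence. Differentiating the kernel gives the Caffarelli–Silvestre equation
$$\sigma^2\Delta_xJ+\partial_y^2J-\alpha\,\partial_yJ=0,$$
which proves part 3. ∎

The functions $J$, $|\nabla J|$ and $\kappa_\sigma$ thus extend continuously to $\sigma=0$, with values $V$, $|\nabla V|$ and $\kappa$. With this boundary included, $\{J\ge h\}$ is compact for every $h>\bar V$. We use two consequences.

- If a compact interval above $\bar V$ contains no critical value of $V$ or $J$, then $|\nabla J|\ge c$ on its preimage.
- Under Assumption 2, $J$ has no critical points with $\sigma$ small, because $\kappa\ne0$ wherever $\nabla V=0$. Hence $V$ and $J$ have finitely many critical points with value at least $h$.

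### A.2 Genericity of Assumption 2

For $b\in\mathbb R^{2d}$, let $E_b(x)=\sum_i(b_i\cos x_i+b_{d+i}\sin x_i)$. Adding $E_b$ to $V$ adds a positive multiple of $E_b$ to $\kappa$. It adds $\hat f(\sigma)E_b$ to $J$, where $\hat f(\sigma)=\mathbb E\cos(\sigma Z_1)$. Since $Z$ is a scale mixture of Gaussians, $\hat f>0$ and $\hat f'<0$.

For each $x$, the map $b\mapsto(\nabla E_b(x),E_b(x))$ is onto $\mathbb R^{d+1}$. By parametric transversality, for almost every $b$, zero is a regular value of $\nabla V$, of $\nabla J$, and of $(\nabla V,\kappa)$. The last map goes from dimension $d$ to dimension $d+1$, so it has no zero.

On the open set of $b$ where the critical points of $V$ are nondegenerate, the critical values are locally smooth in $b$. Their gradients $(\cos x_i,\sin x_i)_i$ differ at distinct critical points, so ties occur on a null set.

### A.3 Three estimates for the iteration

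Write $\mathcal D\Phi(\theta)=\eta^{-1}\mathbb E[\Phi(\theta_{k+1})-\Phi(\theta_k)\mid\theta_k=\theta]$ for the drift of $\Phi$.

Except in the frozen-scale statement, all runs have $o(\eta^{-2})$ steps. In Example 1 we condition each $Z_k$ on $|Z_k|\le\ell$. This changes probabilities and one-step moments by less than any power of $\eta$ when $\beta\ge1$, and we absorb these changes in the error terms. In both examples we then have $|\psi|+|\chi|\le C\ell^2$, with all moments bounded.

**Lemma 5 (Drifts).** *If $\beta\ge1$, then*
$$\mathbb E|\theta_{k+1}-\theta_k|^2\le C\eta(\beta^{-1}+\eta),\qquad\mathcal DJ=|\nabla J|^2+O(\beta^{-1}+\eta).\tag{4}$$
*If also $\beta\le\ell^3$, then*
$$\mathcal D\Phi=\mathcal A_\beta\Phi+O\big(\sigma^{\min(\alpha,1)}L_x+\sigma^\alpha L_y\big).\tag{5}$$
*Here $L_x$ bounds $\nabla_x^i\Phi$ for $i=1,2,3$ and $\nabla_x\partial_y\Phi$, and $L_y$ bounds $\partial_y\Phi$ and $\partial_y^2\Phi$, within one step of $\theta$.*

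*Proof.* The $j$-th absolute moments of the $x$ and $y$ increments are $O((\eta/\beta)^{j/2})$ and $O(\eta^j)$. Taylor's formula gives (4).

Since $\mathbb E[|Z||\psi(Z)|^2]<\infty$, Assumption 1 gives $\mathbb E[R^2\psi\psi^\top]=2D(x)\,\mathrm{Id}+O(\sigma)$. The mean increments are $\eta(\nabla V+O(\sigma^\alpha))$ and $O(\eta\sigma^\alpha)$. Expand to second order in $x$, then to first order in $y$. The expected remainders are $O(\eta^{3/2}L_x+\eta^2L_y)$. As $\eta\le\sigma^2\le1$, this proves (5). ∎

**Lemma 6 (Scale identity).** *Let $\eta^2K\to0$. There is a process $\tilde v$ with $\tilde v_0=v_0$ such that whp, uniformly in $k\le K$,*
$$\tilde v_k=(1+o(1))v_k,\qquad\tilde v_{k+1}-\tilde v_k=\alpha\eta\big(\kappa_{\sigma_k}(x_k)+o(1)\big).$$

*Proof.* Let $M_k=y_k-y_0-\eta\sum_{i<k}\partial_yJ(\theta_i)$. By Doob's inequality, $\max_{k\le K}|M_k|\to0$ in probability. Put $\tilde v_k=v_ke^{\alpha M_k}$. Then
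$$\tilde v_{k+1}/\tilde v_k=e^{-\alpha\eta\,\partial_yJ(\theta_k)}=1+\alpha\eta\,\kappa_{\sigma_k}(x_k)(1+O(\eta))/v_k.\qquad∎$$

**Lemma 7 (Low temperature).** *For each $\epsilon>0$ there is $A_\epsilon$ such that the following holds whp. Whenever $j\le k\le\eta^{-2}$, $\eta(k-j)\le1$, and $\beta_i\ge A_\epsilon\ell$ for $j\le i<k$,*
$$\Big|J(\theta_k)-J(\theta_j)-\eta\sum_{i=j}^{k-1}|\nabla J(\theta_i)|^2\Big|+\Big|\theta_k-\theta_j-\eta\sum_{i=j}^{k-1}\nabla J(\theta_i)\Big|\le\epsilon.$$

*Proof.* Stop when $\beta<A_\epsilon\ell$. By (4), both expressions are martingales up to $o(1)$. Their increments are $O(\ell^2\sqrt\eta)$ and their predictable variation is at most $C/(A_\epsilon\ell)$. For each $j$, Freedman's maximal inequality bounds the failure probability by $C\exp(-c\epsilon^2A_\epsilon\ell)$. Take $A_\epsilon$ large and sum over $j$. ∎

We use the following consequence.

**(P)** *Suppose $|\nabla J|\ge c$ on $J^{-1}[h_-,h_+]$. A stretch with $\beta\ge\ell^2$ that starts with $J\ge h>h_-$ keeps $J\ge\min(h,h_+)-o(1)$. After a bounded time it keeps $J\ge h_+-o(1)$.*

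Indeed, within a unit of time $J$ never loses more than $o(1)$. If it stays in $[h_-,h_+]$ throughout that unit, it gains at least $c^2-o(1)$.

## B Proof of Lemma 2

### B.1 A Lyapunov function for a varying temperature

Fix finitely many points $z_i$ with a common value $W(z_i)=W_0$. Fix a smooth $q_0\ge0$ that is supported in the unit ball and equals one on the ball of radius $1/2$. Put
$$a=e^{\beta(W-W_0)},\qquad p=1/a,\qquad q(x)=\sum_iq_0(\beta(x-z_i)).$$
The operator $-\operatorname{div}(a\nabla\,\cdot\,)+q$ on $\mathbb T^d$ is invertible and obeys the comparison principle. Let $u=u(x;\beta)>0$ solve
$$\operatorname{div}(a\nabla u)-qu=-1.\tag{6}$$

**Lemma 8.** *For large $\beta$:*

1. *$|\nabla^iu|\le\beta^Cp$ for $i=1,2,3$, and $|\nabla\partial_\beta u|\le\beta^Cp$.*
2. *$|\partial_\beta u|+|\partial_\beta^2u|\le\beta^Cu$.*
3. *$u\le\beta^C$ on the support of $q$, and $u\ge\beta^{-C}p$ everywhere.*

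*Proof.* On any ball of radius $1/\beta$, the weight $a$ varies by a bounded factor. We first show that
$$\operatorname{div}(a\nabla g)-qg=F,\quad|F|\le1\qquad\Longrightarrow\qquad|g|\le u,\quad a|\nabla g|\le C\beta^{d-1}.\tag{7}$$

The first bound is the comparison principle. Integrating (6) gives $\int qu=(2\pi)^d$, so $\tilde F=F+qg$ satisfies $\|\tilde F\|_1\le C$. Let $M=\max a|\nabla g|$. Near $z_i$ the weight is of order one, and $\int q|g|\le C$. Hence $|g|\le C\beta^d+CM/\beta$ on the support of $q$, and $\|\tilde F\|_\infty$ obeys the same bound.

Let $M$ be attained at $x'$, and let $\mathsf B$ be the ball of radius $1/\beta$ about $x'$. Truncate $g$ to the interval $[\inf_{\mathsf B}g,\sup_{\mathsf B}g]$ and subtract $\inf_{\mathsf B}g$. Testing $\operatorname{div}(a\nabla g)=\tilde F$ against this function gives
$$\int_{\mathsf B}a|\nabla g|^2\le\|\tilde F\|_1\operatorname{osc}_{\mathsf B}g\le\frac{CM}{\beta\,a(x')}.$$
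After rescaling $\mathsf B$ to the unit ball, the equation $\Delta g+\beta\nabla W\cdot\nabla g=\tilde F/a$ has bounded coefficients. The interior gradient estimate therefore gives
$$|\nabla g(x')|\le C\Big(\frac1{|\mathsf B|}\int_{\mathsf B}|\nabla g|^2\Big)^{1/2}+\frac{C\|\tilde F\|_\infty}{\beta\,a(x')}.$$
Multiplying by $a(x')$ yields
$$M\le C(\beta^{d-1}M)^{1/2}+C\beta^{d-1}+CM/\beta^2.$$
This proves (7), and also the first bound in part 3.

Now apply interior Schauder estimates to $u-u(x')$ on balls of radius $1/\beta$ about arbitrary points $x'$. This bounds $\nabla^2u$ and $\nabla^3u$ by $\beta^Cp$. The term $qu(x')$ is harmless, since $u(x')\le\beta^C$ whenever the ball meets the support of $q$.

Denote $\partial_\beta$ by a dot. Differentiating (6) gives
$$\operatorname{div}(a\nabla\dot u)-q\dot u=-a\nabla W\cdot\nabla u-(W-W_0)(qu-1)+\dot qu.$$
The right side is at most $\beta^C$ in modulus. By (7), $|\dot u|\le\beta^Cu$ and $|\nabla\dot u|\le\beta^Cp$. The equation for $\ddot u$ has right side
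$$-2\operatorname{div}\big((W-W_0)a\nabla\dot u\big)-\operatorname{div}\big((W-W_0)^2a\nabla u\big)+2\dot q\dot u+\ddot qu,$$
which is bounded in the same way. Parts 1 and 2 follow.

Finally, for small $c$, the function $c\,p(x')(\beta^{-2}-|x-x'|^2)$ is a subsolution of (6) on the ball of radius $1/\beta$ about $x'$. Here we use that $p(x')\le C$ if this ball meets the support of $q$. The function vanishes on the boundary of the ball, so $u(x')\ge c\beta^{-2}p(x')$. ∎

Put $U(\theta)=u(x;\beta)$, and let $c\ell\le\beta\le3\ell^2$. By Lemma 8, $p$ and $u$ change by bounded factors within one step. Since $\partial_y=2\beta\partial_\beta$, we may take $L_x=\ell^Cp$ and $L_y=\ell^CU$ in (5). Also $\mathcal A_\beta u=(D/\beta)\,p\,(qu-1)$. Therefore
$$\mathcal DU\le-c\,p/\beta+\ell^C\mathbf 1\{q>0\}+\ell^C\eta^{\alpha/2}U.\tag{8}$$

### B.2 Completion of the proof

Choose $h_-<h_1<h_2<h_+$. Place one point $z_i$ on the boundary of each component of $\{V\ge h_2\}$, so that $W_0=G(h_2)$.

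If $V(x)\ge h_1$, follow the gradient flow of $V$ from $x$ to $\{V\ge h_2\}$, then a path in that set to some $z_i$. The total length is bounded, and $p\le\max(1,p(x))$ along the way. By Lemma 8, for $c_0\ell\le\beta\le3\ell^2$,
$$U\le\ell^C(1+p)\ \text{ on }\{V\ge h_1\},\qquad U\le\ell^C\ \text{ on }\{V\ge h_2\}.\tag{9}$$
On $\{V<h_1\}$ we have $p\ge\eta^{-2\epsilon}$, where $2\epsilon=c_0(G(h_2)-G(h_1))$. Put $\Lambda=\eta^{-\alpha/2-\epsilon}$. In both regions, (8) now gives
$$\mathcal DU\le-c\,p/\ell^2+\ell^C\qquad\text{whenever }U\le\Lambda.\tag{10}$$

Say that a *warm phase* begins when $\beta\le\ell^2$ and lasts until $\beta\ge2\ell^2$. The remaining stretches are *cold*. Stop at step $H$, at time $At_*$, or at the first of the following failures:

- (a) $U>\Lambda$ during or at the end of a warm phase;
- (b) a warm phase is about to begin with $V<h_2$;
- (c) more than $\ell^2$ warm phases would have begun.

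Before stopping, each warm phase begins with $U\le\ell^C$. Summing (10) over the warm steps gives
$$\mathbb E\sum_{\text{warm phases}}U_{\rm end}+\frac c{\ell^2}\,\mathbb E\Big[\eta\sum_{\text{warm steps}}p\Big]\le\ell^C\eta^{-\alpha/2}.$$
Thus (a) has probability at most $\ell^C\eta^\epsilon$. The expected warm time in $\{V<h_1\}$ is at most $\ell^C\eta^{2\epsilon-\alpha/2}=o(t_*)$. In a warm phase $J-V=o(1)$, so this covers all warm time in $\{J<h_-\}$.

Work now on the events of Lemmas 6 and 7. A cold stretch between two warm phases changes $v$ by at least $ct_*\ell^{-\alpha/2}$. By Lemma 6 it lasts at least a constant times that long. This excludes (c).

If a warm phase ends with $\beta\ge2\ell^2$ and $U\le\Lambda$, then $p\le\ell^C\Lambda$ by Lemma 8. Hence $W\ge W_0-C/\ell$, and $J\ge h_2-o(1)$. By (P), the next cold stretch stays above $h_-$. If that stretch ends, it does so with $J\ge h_+-o(1)$, and so with $V\ge h_2$. The same holds for an initial cold stretch, and an initial warm phase also starts with $V\ge h_2$. This excludes (b), and shows that no cold time is spent in $\{J<h_-\}$. ∎

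## C Proof of Lemma 3

**Lemma 9 (Saddle escape).** *Let $\theta'$ be a critical point of $J$. For small $\rho$, the expected time to leave the ball of radius $\rho$ about $\theta'$ is $O(\ell)$, uniformly in the starting point.*

*Proof.* By Lemma 1 and Assumption 2, the Hessian at $\theta'$ is nonsingular and has a positive eigenvalue. Split $\theta-\theta'=(\zeta_+,\zeta_-)$ along its positive and negative eigenspaces. The local stable manifold of the gradient flow is a smooth graph $\zeta_+=\Psi(\zeta_-)$, tangent to $\{\zeta_+=0\}$.

Put $\omega=\zeta_+-\Psi(\zeta_-)$. The derivative of $\omega$ along the flow vanishes where $\omega=0$. It therefore equals $(\mathsf H_++O(\rho))\omega$, where $\mathsf H_+$ is the positive block of the Hessian. Its inner product with $\omega$ is at least $\lambda|\omega|^2$ for some $\lambda>0$.

The second moment matrix of the gradient estimate is uniformly positive definite on the ball. This is because $m>0$ and the components of $(\psi,\chi)$ are linearly independent. Let $Q=A\eta+|\omega|^2$, and let $Q'$ be its value after one step. For small $\rho$,
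$$\mathbb E[Q'-Q]\ge\eta(2\lambda|\omega|^2+c\eta),\qquad\mathbb E(Q'-Q)^2\le C(\eta^2|\omega|^2+\eta^4),\qquad|Q'-Q|\le Q/2.$$
Take $A=C/\lambda$, and use $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. This gives
$$\mathcal D\log Q\ge\frac{\lambda|\omega|^2+c\eta}{Q}-O(\eta)\ge c'>0.$$
The range of $\log Q$ has length $O(\ell)$, so optional stopping proves the lemma. ∎

*Proof of Lemma 3.* It suffices to prove the following claim.

*Each $b\in[h,V^*]$ has an $\epsilon>0$ such that, from any state with $J\ge b-\epsilon$, the iteration whp reaches step $H$ or $\{J>b+\epsilon\}$ within time $Ct_*$.*

Indeed, finitely many intervals $(b-\epsilon,b+\epsilon)$ cover $[h,V^*]$. Apply the claim repeatedly, using the strong Markov property. Each application ends above the right endpoint of its interval, so each interval is used at most once.

Fix $b$. Surround the critical points of $J$ at level $b$ by balls of a small radius $\rho$, as in Lemma 9. On the annuli with radii $\rho/2$ and $2\rho$ we have $|\nabla J|\ge c$. By Lemma 7, an iterate that has just left a ball whp stays in the annulus for a fixed positive time. During that time $J$ gains at least a constant $g_0>0$. Choose $\epsilon<g_0/4$ so that $b-3\epsilon>\bar V$ and $[b-3\epsilon,b+3\epsilon]$ contains no critical value other than $b$.

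Let $\varsigma$ be the common sign of $\kappa$ at the critical points of $V$ at level $b$, with $\varsigma=1$ if there are none. Consider the compact set $\{|J-b|\le2\epsilon\}$, including $\sigma=0$, with the open balls removed. On it, $\nabla J$ vanishes only at those critical points of $V$. Hence, for a large constant $A'$,
$$\varsigma\alpha\kappa_\sigma+A'|\nabla J|^2\ge c_1>0\quad\text{on this set}.\tag{11}$$
The left side is bounded below everywhere.

We may assume $H>0$. Let $S$ be the first step at which $k=H$, or $J>b+\epsilon$, or the iterate lies in one of the balls with $J\ge b-2\epsilon$. Fix $A$, and let $k=\min(S,\lfloor At_*/\eta\rfloor)$.

By Lemma 2, the time spent below $b-2\epsilon$ before step $k$ is $o(t_*)$. By (4) and Doob's inequality,
$$J(\theta_k)-J(\theta_0)=\eta\sum_{i<k}|\nabla J(\theta_i)|^2+o(t_*).$$
Together with Lemma 6 and (11), this gives, whp,
$$\varsigma(\tilde v_k-\tilde v_0)+A'\big(J(\theta_k)-J(\theta_0)\big)\ge c_1\eta k-o(t_*).$$
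Since $k\le H$, (1) bounds the left side by $C_1t_*$, with $C_1$ independent of $A$. Taking $A>2C_1/c_1$ shows that $\eta S\le At_*$ whp.

It remains to treat the case where the iterate is in a ball at step $S$. By Lemma 9, it leaves the ball within time $o(t_*)$. By (P), it does so with $J\ge b-2\epsilon-o(1)$. It then gains $g_0>4\epsilon$, so $J$ exceeds $b+\epsilon$. ∎

## D Proof of Lemma 4

Let $P_t$ be the semigroup of $\mathcal A_{\beta_0}$. After space and time are both rescaled by $\beta_0$, its equation is uniformly parabolic with uniformly smooth coefficients. The maximum principle and Schauder estimates bound the derivatives of $P_tF$ up to order four by $\ell^C$, for all $t\ge0$.

Comparison with the Poincaré inequality for Lebesgue measure bounds the spectral gap from below by
$$c\beta_0^{-1}e^{-\beta_0(\max W-\min W)}\ge c\,\eta^{\delta/2}/\ell.$$
Hence $\|P_{\eta n}F-\nu_{\beta_0}(F)\|_{L^2(\nu_{\beta_0})}\le\exp(-c\eta^{-\delta/2}/\ell)$. The density of $\nu_{\beta_0}$ is at least $c\eta^{\delta/2}$. With the gradient bound, this gives $\|P_{\eta n}F-\nu_{\beta_0}(F)\|_\infty=o(1)$.

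Stop the iteration when $|y_k-y_0|>\eta^{2\delta}$. Over $n$ steps, the stopped process $y$ has total drift at most $\ell^C\eta^{\alpha/2-\delta}\le\ell^C\eta^{3\delta}$. Its martingale part has variance $O(\eta^{1-\delta})$. So whp no stopping occurs.

Before stopping, (5) shows that the conditional mean increment of $P_{\eta(n-k)}F(x_k)$ has modulus at most
$$\eta\,\ell^C\big(\sigma_k^{\min(\alpha,1)}+|y_k-y_0|+\eta\big)\le\ell^C\eta^{1+2\delta}.$$
The sum over $n$ steps is $O(\ell^C\eta^\delta)$. Thus $\mathbb EF(x_n)=P_{\eta n}F(x_0)+o(1)$. ∎

## E Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Condition (2) gives $t_*\ll\eta K\ll\eta^{-\alpha/2}$, and in particular $\eta^2K\to0$. By Lemma 6, whp $v_k\le C\eta K$, and so $\beta_k\ge c/\tau$, for all $k\le K$. By Lemma 3, $\eta H\le Ct_*$ whp. Also $v_H=(1+o(1))c_0^{-\alpha/2}t_*$.

Fix $\epsilon>0$, and define
$$b_k=\mathbf 1\{V(x_k)<V^*-\epsilon\},\qquad e_k=\mathbf 1\{c/\tau\le\beta_k\le2c_0\ell\}.$$
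As $\beta\to\infty$, $\nu_\beta$ concentrates on the global maximizers. Lemma 4, applied to a smooth majorant of the indicator, gives $e_k\mathbb E[b_{k+n}\mid\theta_k]=o(1)$ uniformly.

Split the sum of $e_k(b_{k+n}-\mathbb E[b_{k+n}\mid\theta_k])$ by the residue of $k$ modulo $n$. This gives $n$ martingales with bounded increments. The largest partial sum up to $K$ is therefore $O(\sqrt{nK})$ in $L^2$. Both $\eta\sqrt{nK}$ and $\eta n$ are $o(t_*)$.

Let $S$ be the first step after $H$ with $e_S=0$. We have shown that whp, for all $H\le k\le\min(S,K)$,
$$\eta\sum_{i=H}^{k-1}b_i\le o(1)\,\eta(k-H)+o(t_*).$$
When $b_i=0$, the value $\kappa(x_i)$ is close to $\kappa^*$. Since $\epsilon$ is arbitrary, Lemma 6 yields
$$\tilde v_k=\tilde v_H+(\alpha\kappa^*+o(1))\,\eta(k-H)+o(t_*).$$
In particular $v_k\ge(1-o(1))v_H$, so $\beta_k\le(1+o(1))c_0\ell$. Hence $S>K$ whp. For $k=K-n$ and $k=K$ we obtain
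$$v_k=(1+o(1))\,\alpha\kappa^*\eta K,\qquad\beta_k=(1+o(1))\,\beta^*,\qquad\beta^*:=\frac1{(\alpha\kappa^*)^{2/\alpha}\tau}.\tag{12}$$

The global maxima are nondegenerate, and $G'(V^*)=1/D^*$. By Laplace's method, $\beta(V^*-V)/D^*$ converges in law to $\Gamma_{d/2}$ under $\nu_\beta$. Apply Lemma 4 at step $K-n$ to $F=F_0(\beta^*(V^*-V)/D^*)$, with $F_0$ smooth and compactly supported. This is allowed because $\beta^*=o(\ell)$. It gives
$$\beta^*(V^*-V(x_K))/D^*\Longrightarrow\Gamma_{d/2}.$$
Finally, $\beta^*|J(\theta_K)-V(x_K)|\le C\ell/v_K\to0$. ∎

*Proof of Corollary 1.* In the first stage $\tau=(\log\log K)^{-1-2/\alpha}$, so (2) holds. Write $X_k=V^*-V(x_k)$, and put $\mathcal E=\sigma_K^{2\alpha}+\eta'/\sigma_K^2$. Then $X_K\to0$ in probability. By (12), whp both $\sigma_K^\alpha$ and $\mathcal E$ are $o(K^{-\alpha/(2+\alpha)}\log^2K)$.

Choose $\epsilon$ so that $V^*-V\le C|\nabla V|^2$ on $\{V\ge V^*-\epsilon\}$. Condition on $\theta_K$, and stop the second stage if $X_k>\epsilon$ or $|y_k-y_K|>1$. Before stopping, Taylor's formula and Lemma 1 give
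$$\mathbb E[X_{k+1}\mid\theta_k]\le(1-c\eta')X_k+C\eta'\mathcal E.$$

The first stopping event has probability at most $(X_K+C\mathcal E\log^2K)/\epsilon=o(1)$. The second has probability $o(1)$, since $y$ has total drift $O(\sigma_K^\alpha\log^2K)$ and martingale variance $O(K\eta'^2)$. Iterating the inequality gives
$$\mathbb E[X_{2K};\text{ no stop}]\le Ce^{-c\log^2K}+C\mathcal E.$$
Markov's inequality and $|J-V|\le C\sigma^\alpha$ finish the proof. ∎

## F Proof of Theorem 2

Fix a large $A$, and consider steps $k\le N$ with $\eta k\le At_*$. All statements below hold whp.

**Step 1: the scale.** Lemma 6 gives $v_k\le Ct_*$, so $\beta_k\ge c\ell$. By (4) and Doob's inequality on dyadic time intervals,
$$\eta\sum_{i<k}|\nabla J(\theta_i)|^2\le2\sup|J|+1+o(1)\,\eta k.\tag{13}$$
Since $\kappa(\bar x)>0$, there are $A'$ and $\bar\sigma$ such that $\alpha\kappa_\sigma+A'|\nabla J|^2\ge2c$ on $\overline{\mathcal G}\times(0,\bar\sigma]$. While $\sigma\le\bar\sigma$, Lemma 6 and (13) give $\tilde v_k\ge v_0-C+c\eta k$, with constants independent of $A$. For small $\sigma_0$, the scale therefore never reaches $\bar\sigma$, and
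$$v_k\ge(v_0+c\eta k)/2.\tag{14}$$
By (13) and (14), the time spent outside any fixed neighborhood of $(x,\sigma)=(\bar x,0)$ is $O(1)+o(\eta k)$. Thus, for each $\epsilon>0$,
$$|v_k-\alpha\kappa(\bar x)\,\eta k|\le\epsilon\,\eta k+C_\epsilon.\tag{15}$$

**Step 2: no exit at low temperature.** Take $\sigma_0$ small. By (14), $|J-V|$ then stays much smaller than $V(x_0)-h$. Also $|\nabla J|\ge c$ on the part of $\mathcal G$ where $V\le(h+V(x_0))/2$. Lemma 7 and the argument for (P) show that no exit occurs while $\beta\ge A_1\ell$, for a large constant $A_1$.

By (14), $\sigma$ is as small as we wish after a bounded time. The same argument then gives $V(x_{k_1})\ge V(\bar x)-\epsilon$ at the first step $k_1$ with $\beta\le\ell^2$. By (15), $\beta\le2\ell^2$ from then on.

**Step 3: lower bound.** Use Appendix B.1 with one point $z\in\mathcal G$ such that $V(z)=V(\bar x)-\epsilon$. The set $\mathcal G\cap\{V\ge V(z)\}$ is connected, because each of its components contains a critical point. As in (9), $U\le\ell^C(1+p)$ on $\mathcal G$, and $U(\theta_{k_1})\le\ell^C$.

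By (8), $\mathcal DU\le\ell^C$ until the exit. Optional stopping and Markov's inequality show that, if $\eta N\le At_*$, then $U(\theta_N)\le\ell^C\eta^{-\alpha/2}$. On the other hand, Lemma 8 gives $U(\theta_N)\ge\ell^{-C}e^{\beta_N(B-C\epsilon)}$. Hence
$$\beta_N\le\frac{(\alpha/2+o(1))\,\ell}{B-C\epsilon}.$$
By (1) and (15), letting $\epsilon\to0$ gives the claimed lower bound on $N$.

**Step 4: upper bound.** Follow $-\nabla V$ from a point of $\partial\mathcal G$ to a point $z$ with $W(z)=G(h)-\epsilon$, and use this $z$ in Appendix B.1. Every point of $\mathcal G$ is joined to $z$ by a path of bounded length on which $p\le1$. On $\mathcal G$ we therefore have
$$U\le\ell^C,\qquad q=0,\qquad p\ge e^{-\beta(B+\epsilon)}.$$

Put $b=(\alpha/2-\epsilon)/(B+\epsilon)$ and $t_1=(1+\epsilon)\,t_*b^{-\alpha/2}/(\alpha\kappa(\bar x))$. By (15), $\beta\le b\ell$ from time $t_1$ until the exit. There (8) gives $\mathcal DU\le-c\,\eta^{\alpha/2-\epsilon}/\ell$.

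Stop also if $\beta$ leaves $[c\ell,b\ell]$ or the time reaches $At_*$. Since $U>0$, the expected time from $t_1$ to stopping is at most $\ell^C\eta^{\epsilon-\alpha/2}=o(t_*)$. Hence $\eta N\le t_1+o(t_*)$. Let $\epsilon\to0$. ∎

## G Proof of Theorem 3

Write $J(\theta)=[(\mathrm{Id}-\gamma P_\theta)^{-1}r_\theta](s_0)$, where $r_\theta$ and $P_\theta$ are the reward and transition kernel averaged over the policy. The calculations of Appendix A.1 apply to the functions $a\mapsto r(s,a)$ and $a\mapsto P(\cdot\mid s,a)$, uniformly in $s$. By the chain rule, $J$ has bounded derivatives and satisfies part 2 of Lemma 1, with a continuous limit $\kappa$.

The estimate in (3) is unbiased (Bedi et al., 2024). Call its components $(\hat g_x,\hat g_y)$. Then
$$\sigma|\hat g_x|\le C\sum_{j\le T}\gamma^{j/2}|\psi(Z_j)|,\qquad|\hat g_y|\le C\sum_{j\le T}\gamma^{j/2}|\chi(Z_j)|.$$
Therefore (4), Lemma 6 and Lemma 7 remain valid, and so do Steps 1 and 2 of Appendix F. No exit occurs while $\beta\ge A_1\ell$. By (15), $\eta N\ge ct_*$ whp.

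For the upper bound, let $e=\phi(s_0)/|\phi(s_0)|$ and $Y_j=\sum_{t=j}^T\gamma^{t/2}r(s_t,a_t)$. Then
$$\sigma\,e\cdot\hat g_x=\sum_{j\le T}(e\cdot\phi(s_j))\,\psi(Z_j)\,Y_j.$$
As $\sigma\to0$, the joint law of the horizon, the noises and the states converges in total variation, uniformly in $x$. In the limit, the states follow the deterministic controller and are independent of the $Z_j$. Fourth moments are bounded, so
$$\mathbb E(\sigma\,e\cdot\hat g_x)^2\ \longrightarrow\ I\,\mathbb E\sum_{j\le T}(e\cdot\phi(s_j))^2Y_j^2\ \ge\ I\,|\phi(s_0)|^2\,V(x)^2.$$
This second moment is thus bounded below on $\mathcal G$ when $\sigma$ is small.

Put $\Phi(x)=\exp(\lambda\ell\,e\cdot x)$, with $\lambda\operatorname{diam}\mathcal G=\alpha/8$. Use $e^\xi\ge1+\xi+\xi^2/4$ for $|\xi|\le1$. For a small constant $b$ and $1\le\beta\le b\ell$,
$$\mathcal D\Phi\ge\Phi\,\big(c\lambda^2\ell^2/\beta-C\lambda\ell\big)\ge\Phi\qquad\text{on }\mathcal G.$$
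By (15), whp $\beta$ lies in this range from some time $Ct_*$ until the exit or time $2Ct_*$. By optional stopping, the expected time spent in $\mathcal G$ with $\beta$ remaining in this range is at most $2\eta^{-\alpha/8}=o(t_*)$. Thus $\eta N\le2Ct_*$ whp.

Finally, freeze the scale at $\sigma_0$, and let $\nabla$ denote the gradient in $x$. In either setting, the untruncated gradient estimate is then uniformly sub-exponential. By Bernstein's maximal inequality, the bound of Lemma 7 fails on a given unit time interval with probability at most $Ce^{-2c/\eta}$. Take a union bound over $e^{c/\eta}$ starting steps. The argument of Step 2 then gives $N\ge e^{c/\eta}$ whp. ∎
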